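# The Best Orders of Exact Integral Penalty Functions for Subanalytic Semi-Infinite Programs Are the Algebraic Numbers in [0, 1]

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine which numbers can be the best order $p\le 1$ for which the penalty function $f(x)+\rho\int_\Omega g_+^p(x,t)\,dt$ of a semi-infinite program is exact at a local solution. The data are assumed to be subanalytic, and the measure is the Lebesgue measure. With finitely many constraints the best order is rational. We prove that, for semi-infinite programs in $n$ variables, the best orders are precisely the algebraic numbers in $[0,1]$ of degree at most $n$, and that a positive best order is attained. Each such number occurs for a linear program with polynomial coefficients in $n$ variables, for one in $n+1$ variables that satisfies the Slater condition, and for a polynomial program in $n$ variables indexed by an interval. We give a linear example in two variables with best order $(\sqrt5-1)/2$. We also apply the results to the double penalty function of a generalized semi-infinite program.

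## 1 Introduction

A semi-infinite program (SIP) can be penalized through the maximum of its constraint violation or through an integral of it. Yang, Chen and Zhou [1] considered three penalty functions of order $p\in\,]0,1]$. One is of max-type. The other two are of integral-type, with the power $p$ placed inside or outside the integral. Exactness of these functions is the hypothesis from which [1] sets out to derive optimality conditions.

Exactness persists when $p$ decreases, so each of the three functions has a best order. For finitely many analytic constraints the three best orders agree. Their common value is determined by a Łojasiewicz exponent and is therefore rational. It is natural to ask which values are possible for infinitely many constraints.

In this paper, we answer this question for subanalytic data and the Lebesgue measure. Two of the best orders remain rational, but the order placed inside the integral behaves differently. For the linear program

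$$\min\ -x_1\quad\text{s.t.}\quad x_1+t(2t-1)x_2-t^3(1-t)\le0,\quad t\in[0,1],\tag{1}$$

it equals $(\sqrt5-1)/2$. We prove that in $n$ variables it is always an algebraic number of degree at most $n$. The bound does not depend on the dimension of the index set or on the degrees and coefficients of the data, and no constraint qualification is needed. Conversely, every algebraic number in $[0,1]$ of degree at most $n$ occurs, even for linear programs. With one more variable, the Slater condition can be imposed as well.

The reason is that each region of violation has a height and a volume, and only the height is raised to the power $p$. When several regions compete, exactness is decided by a matrix game whose entries are affine in $p$. The best order is then a root of a determinant.

Section 2 reviews earlier work, and Section 3 defines the best orders and treats (1). Section 4 proves algebraicity, and Section 5 proves the converse. Section 6 deals with generalized semi-infinite programs.

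## 2 Literature Review

Consider the program

$$\text{(SIP)}\qquad\min\ f(x)\quad\text{s.t.}\quad g(x,t)\le0,\ t\in\Omega,$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\Omega\to\mathbb R$ are continuous, and $\Omega\subset\mathbb R^m$ is nonempty and compact with $\Omega=\operatorname{cl}\operatorname{int}\Omega$. Let $x^*$ be a locally optimal solution.

Integral penalty functions for (SIP) go back to Pietrzykowski [2], and Conn and Gould [3] proposed a normalized variant. Proposition 3.1 of [1] compares the exactness of the three lower order functions, and examples there show that they are not equivalent. For finitely many constraints they are equivalent, see [4, Lemma 4.1].

Warga [5] and Dedieu [6] obtained exact penalty functions of fractional order for analytic and subanalytic programs from the Łojasiewicz inequality. The optimal exponent in this inequality is rational and attained, by Bochnak and Risler [7]; see [8] for a recent algebraic treatment. This accounts for the max-type function. It does not apply to the integral-type functions, which need not be subanalytic.

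The closest results on such integrals come from real analytic geometry. Comte, Lion and Rolin [9] and Cluckers and Miller [10] showed that parametric integrals of subanalytic functions are sums of products of subanalytic functions and their logarithms. Cluckers and Miller [11] proved that the exponents $p$ for which a subanalytic function belongs to $L^p$ form an interval whose finite endpoints are rational. Cluckers, Comte, Rolin and Servi [12] expanded parametric integrals of $p$th powers into finitely many terms that are meromorphic in $p$. These terms may contain logarithms and may cancel.

We use the preparation theorem that underlies these papers, but we seek a two-sided estimate by nonnegative terms, in the spirit of the size estimates of Phong and Sturm [13]. The determinant argument in Theorem 4.1 follows the theory of basic solutions of matrix games of Shapley and Snow [14]. To our knowledge, irrational best orders for polynomial programs have not been observed before, and the set of best orders has not been described.

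## 3 Best Orders of Max-Type and Integral-Type Penalty Functions

Let $[a]_+:=\max\{a,0\}$ and $g_+:=[g]_+$. For $p\in\,]0,1]$, put

$$P_p(x):=\int_\Omega g_+^p(x,t)\,dt,\qquad \delta(x):=[f(x^*)-f(x)]_+ .$$

The penalty functions of [1], for the Lebesgue measure, are

$$F^p_{max}:=f+\rho\max_{t\in\Omega}g_+^p(\cdot,t),\qquad F^p_{int}:=f+\rho P_p,\qquad \bar F^p_{int}:=f+\rho (P_1)^p .$$

A penalty function $f+\rho P$ is *exact* at $x^*$ iff $x^*$ minimizes it locally for all large $\rho$. Equivalently,

$$\delta(x)\le C\,P(x)\quad\text{for some } C>0\text{ and all }x\text{ near }x^*.\tag{2}$$

Near $x^*$ we have $g_+\le1$ and $P_1\le 1$, so exactness of one order implies exactness of all smaller orders. We define the *best order*

$$p_{int}:=\sup\{p\in\,]0,1]:F^p_{int}\text{ is exact at }x^*\},\qquad\sup\emptyset:=0,$$

and we define $\bar p_{int}$ and $p_{max}$ in the same way.

The letters $c$ and $C$ denote positive constants. They may depend on the data and on fixed exponents, but not on the variables. We write $A\asymp A'$ for $cA'\le A\le CA'$, and we use multi-index notation for monomials.

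**Example 3.1.** *For problem (1) and $x^*=0$, we have*

$$p_{int}=\frac{\sqrt5-1}{2},\qquad \bar p_{int}=\frac34,\qquad p_{max}=1 .$$

Since $g(x,0)=x_1$, the origin is optimal and $p_{max}=1$. The point $(-1,0)$ is a Slater point. Let

$$\beta:=\frac{1+p}{2+p}\le\frac23,\qquad \lambda(p):=\frac{(1+p)^2}{2+p}=1+p-\beta=\beta(1+p).$$

Let $x_1=\epsilon\in\,]0,1[$ and $|x_2|\le1$. If $x_2\le\epsilon^\beta$, then

$$g(x,t)\ge\epsilon-\epsilon^\beta t-t^3\ge\epsilon/2\quad\text{for }0\le t\le\epsilon^{1-\beta}/4.$$

If $x_2>\epsilon^\beta$, then $g(x,t)\ge x_2/2$ for $1-x_2/8\le t\le1$. In both cases $P_p(x)\ge c\,\epsilon^{\lambda(p)}$.

At $x=(\epsilon,\epsilon^\beta)$, we have $g\le\epsilon-\epsilon^\beta t/2$ on $[0,\frac14]$ and $g\le2\epsilon^\beta-(1-t)/64$ on $[\frac14,1]$. Hence $P_p(x)\le C\epsilon^{\lambda(p)}$ at this point.

By (2), $F^p_{int}$ is exact iff $\lambda(p)\le1$, that is, iff $p^2+p\le1$. Likewise, $\bar F^p_{int}$ is exact iff $p\lambda(1)\le1$, that is, iff $p\le3/4$.

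## 4 Algebraicity of the Best Order of SIP

In this section, "subanalytic" means globally subanalytic. This class of sets and functions contains the semialgebraic ones and is closed under first-order definitions, see [15]. We say that (SIP) is *subanalytic at $x^*$* iff, for some closed ball $B$ centered at $x^*$, the restrictions of $f$ to $B$ and of $g$ to $B\times\Omega$ are subanalytic. This holds if $f$ and $g$ are real analytic and $\Omega$ is defined by finitely many polynomial inequalities.

We quote two known results. The first is the preparation theorem of Parusiński [16] and Lion and Rolin [17], in the form given in [10, Theorem 2.4].

**Lemma 4.1.** *Let $E$ be a bounded subanalytic set, $I$ a compact interval, and $W,U:E\times I\to\mathbb R_+$ subanalytic. Then $E\times I$ has a finite subanalytic partition into graphs of functions of $x$ and bands $\{(x,y):x\in E',\ a(x)<y<b(x)\}$. For each band there are rational numbers $r,s$ and subanalytic functions $\varphi,W_0,U_0$ on $E'$ such that $\varphi(x)\notin\,]a(x),b(x)[$ and, on the band,*

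$$W(x,y)\asymp W_0(x)|y-\varphi(x)|^r,\qquad U(x,y)\asymp U_0(x)|y-\varphi(x)|^s .$$

The second combines uniformization with transformation to normal crossings [18, Theorem 0.1 and Corollary 4.9]. The latter is applied, on each component, to the product of the coordinate functions that do not vanish identically.

**Lemma 4.2.** *Let $Z$ be a compact subanalytic set of dimension $n$ in a Euclidean space. There is an analytic map onto $Z$ from a compact real analytic manifold $Y$ whose components have dimension at most $n$, with the following property. Each point of $Y$ is the center of a chart in which every coordinate of the map is either identically zero or a monomial times a nonvanishing analytic function.*

Let $(Q_p)_{p\in]0,1]}$ be a family of nonnegative functions on a bounded subanalytic set $E$. We call it *finitely represented* iff there are finitely many bounded subanalytic functions $W_j,U_j:E\to\mathbb R_+$, independent of $p$, such that for all $p\in\,]0,1]$ and $\tau\in\,]0,1[$,

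$$c\,S_p\le Q_p\le C\,S_p^{\tau}\ \text{ on }E,\qquad\text{where } S_p:=\sum_jW_jU_j^p .\tag{3}$$

The constants may depend on $p$ and $\tau$. Finite sums of finitely represented families are finitely represented, and so are their extensions by zero.

**Proposition 4.1.** *If (SIP) is subanalytic at $x^*$, then $(P_p)$ is finitely represented on $B$.*

*Proof:* Firstly, let $W,U:E\times I\to\mathbb R_+$ be bounded and subanalytic. We claim that the family $\int_IWU^p\,dy$ is finitely represented on $E$.

The graphs in Lemma 4.1 contribute nothing, so it suffices to treat one band. After partitioning its base and reflecting $y$ if necessary, we may assume that $\varphi\le a$. Put

$$z_0:=a-\varphi,\qquad z_1:=b-\varphi,\qquad h(z):=(WU^p)(x,\varphi(x)+z)\quad(z_0<z<z_1).$$

Then $h\le C$ and $h(z)\asymp W_0U_0^p\,z^{r+ps}$. We split the base into three subanalytic sets.

*Case (i): $z_1\le2z_0$.* Here $h$ varies by a bounded factor. Its integral is comparable to $(b-a)WU^p$ evaluated at $y=(a+b)/2$, which gives (3) with a single term.

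*Case (ii): $0<2z_0<z_1$.* Here $z_1\le2|I|$. Let $\hat z_0:=\frac32z_0$ and $\hat z_1:=\frac34z_1$, and put

$$S_p:=\hat z_0h(\hat z_0)+\hat z_1h(\hat z_1).$$

This has the form required in (3), with the pairs $\hat z_kW(x,\varphi+\hat z_k)$ and $U(x,\varphi+\hat z_k)$, $k=0,1$. Integration over $]z_0,2z_0[$ and over $]z_1/2,z_1[$ gives $\int h\,dz\ge cS_p$.

The function $z^{1+r+ps}$ is monotone, so $zh(z)\le CS_p$ on $]z_0,z_1[$. Therefore

$$h(z)\le C\min\{1,S_p/z\}\le C(S_p/z)^\tau .$$

Since $z^{-\tau}$ is integrable on $]0,2|I|[$, we obtain $\int h\,dz\le CS_p^\tau$.

*Case (iii): $z_0=0$.* Since $h$ is bounded, either $h\equiv0$ or $r+ps\ge0$. The argument of Case (ii) then applies with $S_p:=\hat z_1h(\hat z_1)$. This proves the claim.

Secondly, let $(Q_p)$ be a family of Borel functions satisfying (3) on $E\times I$. By Jensen's inequality,

$$c\int_IS_p\,dy\le\int_IQ_p\,dy\le C\Big(\int_IS_p\,dy\Big)^\tau .$$

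By the claim, $\int_IS_p\,dy$ is finitely represented, say by $S_p'$. Thus $\int_IQ_p\,dy$ lies between $cS'_p$ and $C(S_p')^{\tau^2}$, so it is finitely represented too.

Finally, choose $I$ with $\Omega\subset I^m$ and extend $g_+$ by zero to $B\times I^m$. The family $(g_+^p)$ is represented by the single pair $(1,g_+)$. Integrating out $t_m,\dots,t_1$ in turn completes the proof. □

The next proposition removes the loss $\tau$ and turns exactness into linear inequalities. We use the convention $\min\emptyset=+\infty$.

**Proposition 4.2.** *Let (SIP) be subanalytic at $x^*$. There is a finite list of tuples $\big(k,d,(w_j,u_j)_{j\in J}\big)$, with $1\le k\le n$, $J$ finite and $d,w_j,u_j\in\mathbb Z_+^k$, such that for all $p,q\in\,]0,1]$ the following are equivalent:*

(i) *$\delta\le C(P_p)^q$ near $x^*$ for some $C$;*

(ii) *every tuple in the list satisfies*

$$\langle d,\gamma\rangle\ge q\min_{j\in J}\langle w_j+pu_j,\gamma\rangle\quad\text{for all }\gamma\in\mathbb R^k_+ .\tag{4}$$

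*Proof:* Take $W_j$, $U_j$ and $S_p$ from Proposition 4.1. Let $Z$ be the closure of the graph of the map $x\mapsto(\delta(x),(W_j(x),U_j(x))_j)$ on $B$. It is compact, subanalytic and of dimension $n$. Apply Lemma 4.2 to $Z$, and let $\pi:Y\to B$ be the $x$-component of the resulting map. We denote its other components again by $\delta$, $W_j$ and $U_j$.

Cover the compact fiber $\pi^{-1}(x^*)$ by finitely many charts $y\in\,]-1,1[^k$ centered at points of the fiber. We take them so small that each of $\delta,W_j,U_j$ is either identically zero or $\asymp$ the absolute value of a monomial on the whole chart.

Discard the charts on which $\delta\equiv0$. These include all charts with $k=0$, because $\delta$ is continuous and $\delta(x^*)=0$. On each remaining chart, let $J$ be the set of those $j$ for which neither $W_j$ nor $U_j$ vanishes identically. Then

$$\delta\asymp|y|^d,\qquad S_p\asymp\sum_{j\in J}|y|^{w_j+pu_j},$$

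where $|y|:=(|y_1|,\dots,|y_k|)$. This defines the list.

We first show that (ii) is equivalent to

$$\delta\le CS_p^q\quad\text{near }x^*.\tag{5}$$

If (5) holds, then by continuity the same inequality holds between the coordinates of all points of $Z$ with $x$ near $x^*$. Hence it holds near the center of each chart. Substituting $y_i=\epsilon^{\gamma_i}$ and letting $\epsilon\downarrow0$ gives (4) for $\gamma>0$, and then for all $\gamma\ge0$ by continuity.

Conversely, (4) with $\gamma_i=-\log|y_i|$ gives $\delta\le CS_p^q$ on a dense subset of each chart, and hence on the whole chart. By compactness of $Y$, the charts cover $\pi^{-1}(V)$ for some neighborhood $V$ of $x^*$. Since $Y$ is mapped onto $Z$, (5) follows.

Now (ii) implies (5), and (5) implies (i) by the lower bound in (3). If (i) holds, the upper bound in (3) gives (5) with $q\tau$ in place of $q$, for every $\tau<1$. Thus (4) holds with $q\tau$ in place of $q$, and letting $\tau\uparrow1$ gives (ii). □

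**Theorem 4.1.** *Let (SIP) be subanalytic at the locally optimal solution $x^*\in\mathbb R^n$. Then*

(i) *each of the three best orders is attained if it is positive;*

(ii) *$\bar p_{int}$ and $p_{max}$ are rational;*

(iii) *$p_{int}$ is an algebraic number of degree at most $n$ over $\mathbb Q$.*

*Proof:* By (2), $F^p_{int}$ is exact iff all tuples satisfy (4) for the exponents $(p,1)$. Similarly, $\bar F^q_{int}$ is exact iff they satisfy (4) for the exponents $(1,q)$. The function $\max_tg_+(\cdot,t)$ is subanalytic, so the proof of Proposition 4.2 also applies to the single pair $(1,\max_tg_+)$. It gives a criterion of the second kind for $F^q_{max}$. All these conditions are closed in $p$ and $q$, which proves (i).

For the exponents $(1,q)$, condition (4) says by homogeneity that

$$q\le\inf\{\langle d,\gamma\rangle:\gamma\ge0,\ \langle w_j+u_j,\gamma\rangle\ge1\ (j\in J)\}.$$

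This linear program has integer data, so its value is rational or $+\infty$. This proves (ii).

For (iii), we may assume that $p_{int}\in\,]0,1[$. Then every $J$ is nonempty. For each tuple, let $v(p)$ be the value of the linear program

$$\min_{\gamma,z}\ z\quad\text{s.t.}\quad\sum_{i=1}^k\gamma_i=1,\quad\gamma\ge0,\quad\langle d-w_j-pu_j,\gamma\rangle-z\le0\ \ (j\in J).\tag{6}$$

The function $v$ is continuous, and $F^p_{int}$ is exact iff $v(p)\ge0$ for every tuple. Hence there are one tuple and a sequence $p_\nu\downarrow p_{int}$ with $v(p_\nu)<0$ and $v(p_{int})=0$.

The minimum in (6) is attained at a vertex. This vertex is the unique solution of the equation $\sum_i\gamma_i=1$ together with $k$ of the inequalities, written as equations. After passing to a subsequence, the same $k$ inequalities are used for all $\nu$. By Cramer's rule,

$$v(p_\nu)\,\Delta_0(p_\nu)=\Delta_1(p_\nu),\qquad\Delta_0(p_\nu)\ne0,$$

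where $\Delta_0$ and $\Delta_1$ are polynomials. Only the equation $\sum_i\gamma_i=1$ has a nonzero right-hand side. So, up to sign, $\Delta_1(p)$ is a $k\times k$ determinant whose rows are unit vectors or vectors $d-w_j-pu_j$.

Thus $\Delta_1$ has integer coefficients and degree at most $k\le n$. It is not the zero polynomial, because $\Delta_1(p_\nu)\neq0$. Letting $\nu\to\infty$ gives $\Delta_1(p_{int})=0$. □

**Remark 4.1.** *The restriction of (SIP) to an analytic arc through $x^*$ is a subanalytic program in one variable, so its best order is rational. Hence, when $p_{int}$ is irrational, every analytic arc gives an order strictly larger than $p_{int}$.*

**Remark 4.2.** *Subanalyticity cannot be replaced by continuous differentiability. For any real $\alpha\in\,]0,1[$, the data $f(x)=-x$ and $g(x,t)=|x|^{1/\alpha}$ give $p_{int}=\alpha$.*

## 5 Programs with a Prescribed Best Order

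In this section, we show that Theorem 4.1 (iii) is the only restriction on $p_{int}$. Three lemmas are needed. In them, $\alpha\in\,]0,1[$ is algebraic of degree $n$, and $\gamma_1,\dots,\gamma_n\in\,]0,1]$ form a basis of $\mathbb Q(\alpha)$ over $\mathbb Q$. We put $\gamma_0:=0$ and $\gamma:=(\gamma_1,\dots,\gamma_n)$.

Multiplication by $\alpha$ defines a rational $n\times n$ matrix $M$ with $M^\top\gamma=\alpha\gamma$. Its characteristic polynomial is the minimal polynomial of $\alpha$, so $\alpha$ is a simple eigenvalue. Consequently,

$$\operatorname{range}(\alpha I-M)=\gamma^\perp,\qquad Me=\alpha e\ \text{ for some }e\text{ with }\langle e,\gamma\rangle=1.\tag{7}$$

**Lemma 5.1.** *Let $i\in\{1,\dots,n\}$, and let $\Theta$ be a nonempty open interval. There are $u,w\in\mathbb Q^{n+1}$, indexed by $0,\dots,n$, and $\theta\in\Theta$ such that*

$$\sum_ju_j=1,\qquad\sum_jw_j=0,\qquad\sum_ju_j\gamma_j=\theta,\qquad\sum_jw_j\gamma_j=1-\alpha\theta,\tag{8}$$

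$$w_j+\alpha u_j<0\quad\text{for all }j\in\{0,\dots,n\}\setminus\{i\}.\tag{9}$$

*Proof:* Choose $d\in\mathbb Q^n$ with $\langle d,\gamma\rangle=1$. For $u'\in\mathbb R^n$, put

$$w':=d-Mu',\qquad b:=w'+\alpha u',\qquad\theta:=\langle u',\gamma\rangle.$$

Then $\langle w',\gamma\rangle=1-\alpha\theta$. By (7), the map $u'\mapsto(b,\theta)$ is onto $\{b:\langle b,\gamma\rangle=1\}\times\mathbb R$.

Since $1/\gamma_i>\alpha$, a small perturbation of $1/\gamma_i$ times the $i$th unit vector gives a $b$ in this hyperplane with $b_j<0$ for $j\ne i$ and $\sum_jb_j>\alpha$. Choose $u'$ that yields this $b$ and some $\theta\in\Theta$. These conditions are open, so $u'$ may be taken rational.

Complete $u'$ and $w'$ by $u_0:=1-\sum_ju'_j$ and $w_0:=-\sum_jw_j'$. Then (8) holds, and $w_0+\alpha u_0=\alpha-\sum_jb_j<0$. □

For $a=(a_0,\dots,a_n)$, put $s_j:=|a_j|$ and

$$\ell(a,x):=a_0+a_1x_1+\dots+a_nx_n .$$

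We call a measure $d\nu=\omega(a)\,da/(s_0\cdots s_n)$ *admissible* iff it is carried by an open semialgebraic set $D\subset\{a:0<s_j<1\text{ for all }j\}$, on which $\omega$ is positive, continuous and semialgebraic with $\omega\le(s_0\cdots s_n)^\eta$ for some $\eta>0$.

**Lemma 5.2.** *An admissible measure is the image of the Lebesgue measure on a compact semialgebraic set $\Omega=\operatorname{cl}\operatorname{int}\Omega\subset\mathbb R^{n+2}$ under a polynomial map $a(t)=(t_0^N,\dots,t_n^N)$.*

*Proof:* Take an odd integer $N\ge1/\eta$, and let $\Omega$ be the closure of

$$\Big\{(t_0,\dots,t_{n+1}):\ a(t)\in D,\ \ 0<t_{n+1}<\frac{N^{n+1}\omega(a(t))}{|t_0\cdots t_n|}\Big\}.$$

This set is open, semialgebraic and bounded, so its boundary is a null set. The assertion follows from $da_j/|a_j|=N\,dt_j/|t_j|$. □

For $1\le i\le n$, let $O_i$ be the orthant on which $a_i>0$ and all other $a_j$ are negative. Let $O_0$ be the orthant on which all $a_j$ are negative. Define

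$$\varepsilon(x):=\max_{1\le j\le n}[x_j]_+^{1/\gamma_j},\qquad\xi(\epsilon):=(\epsilon^{\gamma_1},\dots,\epsilon^{\gamma_n}).$$

**Lemma 5.3.** *There is an admissible measure $\nu$ on $O_1\cup\dots\cup O_n$ such that*

(a) *$\int[\ell(a,x)]_+^\alpha\,d\nu\ge c\,\varepsilon(x)$ for all $x$ near $0$;*

(b) *$\int[\ell(a,\xi(\epsilon))+s_0/2]_+^p\,d\nu=o(\epsilon)$ as $\epsilon\downarrow0$, for every $p>\alpha$ close enough to $\alpha$;*

(c) *if $\max_j\gamma_j<1$, then $\nu\{s_0<\epsilon\}\le C\epsilon^{1-\alpha}$ for $0<\epsilon\le1$.*

*Proof:* Let $\Theta:=\,]\max_j\gamma_j,1[$ if $\max_j\gamma_j<1$, and $\Theta:=\,]1,1/\alpha[$ otherwise. We construct $\nu$ on each $O_i$ separately. Fix $i$, and take $u,w,\theta$ from Lemma 5.1.

Choose a rational $\kappa\in\,]0,1/\theta-\alpha[$, with $\kappa>1-\alpha$ if $\theta<1$. Then choose a rational $\eta>0$ with

$$\kappa\theta+\eta\sum_{j=0}^n(\theta-\gamma_j)<1-\alpha\theta.\tag{10}$$

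Let $\Sigma\subset\mathbb R^{n+1}$ be the box given by $\sigma_i\in[2n+1,2n+2]$ and $\sigma_j\in[1,2]$ for $j\ne i$. Let $R>\max_{\sigma\in\Sigma}\sigma^u$ be rational. On $O_i$, we take $\omega:=s^{-w}$ and

$$D_i:=\{a\in O_i:\ s_j<1\text{ for all }j,\ \ s^u<R,\ \ s^{-w}<s_0^\kappa(s_0\cdots s_n)^\eta\}.$$

The resulting measure is admissible. The last inequality in the definition of $D_i$ gives $\nu(D_i\cap\{s_0<\epsilon\})\le C\epsilon^\kappa$, which proves (c).

Substitute $s_j=\sigma_j\epsilon^{\theta-\gamma_j}$. By (8),

$$s^u=\sigma^u,\qquad s^{-w}=\epsilon^{1-\alpha\theta}\sigma^{-w},\qquad d\nu=\epsilon^{1-\alpha\theta}\,\frac{\sigma^{-w}\,d\sigma}{\sigma_0\cdots\sigma_n}\ \text{ on }D_i.\tag{11}$$

To prove (a), let $\epsilon:=\varepsilon(x)>0$ be small, and let $i$ attain the maximum that defines it. Then $x_i=\epsilon^{\gamma_i}$ and $x_j\le\epsilon^{\gamma_j}$ for all $j$. By (10), (11) and $\theta>\max_j\gamma_j$, the points of $O_i$ with $\sigma\in\Sigma$ belong to $D_i$. They form a set of measure $c\,\epsilon^{1-\alpha\theta}$, on which

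$$\ell(a,x)\ge\epsilon^\theta\Big(\sigma_i-\sum_{j\ne i}\sigma_j\Big)\ge\epsilon^\theta .$$

This gives (a).

To prove (b), observe that on $D_i$ the expression $\ell(a,\xi(\epsilon))+s_0/2$ is at most $\epsilon^\theta\sigma_i$. It is positive only if $r_j:=\sigma_j/\sigma_i<2$ for all $j\ne i$. By (8),

$$\sigma^u=\sigma_i\prod_{j\ne i}r_j^{u_j},\qquad\sigma^{-w}=\prod_{j\ne i}r_j^{-w_j}.$$

We integrate first over $0<\sigma_i<R\prod_{j\ne i}r_j^{-u_j}$. The contribution of $D_i$ is then seen to be at most

$$\epsilon^{1+(p-\alpha)\theta}\,\frac{R^p}{p}\prod_{j\ne i}\int_0^2r^{-(w_j+pu_j)-1}\,dr .$$

By (9), these integrals are finite for $p$ close to $\alpha$. This gives (b). □

**Theorem 5.1.** *Let $\alpha\in[0,1]$ be an algebraic number of degree at most $n$. In each of the following classes there is a program for which $x^*=0$ is locally optimal and $p_{int}=\alpha$:*

(i) *linear semi-infinite programs in $n$ variables;*

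(ii) *linear semi-infinite programs in $n+1$ variables that satisfy the Slater condition;*

(iii) *semi-infinite programs in $n$ variables for which $\Omega$ is an interval.*

*In each case, $f$ and $g$ are polynomials with rational coefficients, and $\Omega=\operatorname{cl}\operatorname{int}\Omega$ is compact and semialgebraic.*

*Proof:* For $\alpha=0$ or $\alpha=1$, take $f=-x_1$ and $\Omega=[0,1]$, with $g=x_1-t$ or $g=x_1$, respectively. Unused variables may always be added, so we assume that $\alpha\in\,]0,1[$ has degree exactly $n$.

In each construction below, the origin is feasible. It suffices to prove that (2) holds for $P_\alpha$, which also gives local optimality, and that it fails for $P_p$ when $p$ is slightly larger than $\alpha$.

(i) Let $\gamma=(1,\alpha,\dots,\alpha^{n-1})$, and take $\nu$ from Lemma 5.3 and $\Omega$, $a(t)$ from Lemma 5.2. Put

$$f(x):=-x_1,\qquad g(x,t):=\ell(a(t),x).$$

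By Lemma 5.3 (a), $\delta(x)\le\varepsilon(x)\le CP_\alpha(x)$ near $0$. By Lemma 5.3 (b), $P_p(\xi(\epsilon))=o(\epsilon)$, whereas $\delta(\xi(\epsilon))=\epsilon$.

(ii) Let $\gamma=(\alpha,\dots,\alpha^n)$, and take $\nu$ from Lemma 5.3. Fix an integer $L\ge1/(1-\alpha)$. We extend $\nu$ to the orthant $O_0$ by

$$D_0:=\{a\in O_0:\ s_1<1,\ s_j<s_1^L\ (j\ne1)\},\qquad\omega:=s_1\prod_{j\ne1}\frac{s_j}{s_1^L}.$$

On $D_0$ we have $\omega\le(s_0\cdots s_n)^{1/(nL+1)}$, so the extension is admissible. Moreover, $\nu(D_0\cap\{s_1<r\})=r$ for $0<r\le1$. Apply Lemma 5.2, introduce a new variable $y$, and put

$$f(x,y):=-y,\qquad g(x,y,t):=y+\ell(a(t),x).$$

The point $(x,y)=(0,-1)$ is a Slater point.

Let $(x,y)$ be near the origin with $y>0$. If $\varepsilon(x)\ge y$, then Lemma 5.3 (a) gives $P_\alpha(x,y)\ge cy$. If $\varepsilon(x)<y$, then $x_1\le y^\alpha$. Consider the part of $D_0$ where $s_1<y^{1-\alpha}/(2n+2)$. There, $s_1x_1$ and all $s_j$ with $j\neq1$ are at most $y/(2n+2)$, so $g\ge y/2$. Hence

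$$P_\alpha(x,y)\ge c\,y^{1-\alpha}y^\alpha=cy$$

in this case too.

Now let $p$ be slightly larger than $\alpha$, and let $(x,y)=(\xi(\epsilon),\epsilon)$. On $D_0$ we have $g\le\epsilon-s_1\epsilon^\alpha$, so $D_0$ contributes at most $\epsilon^{p+1-\alpha}$ to $P_p$. On the other orthants,

$$g_+^p\le\epsilon^p\,\mathbf 1_{\{s_0<2\epsilon\}}+[\ell(a,\xi(\epsilon))+s_0/2]_+^p .$$

By Lemma 5.3 (b) and (c), $P_p=o(\epsilon)$, whereas $\delta=\epsilon$.

(iii) Take $M,\gamma,e$ as in (7). Arbitrarily close to $e$ there are rational vectors that form a basis of $\mathbb R^n$ and have $e$ as a combination with positive coefficients. Their inner products with $\gamma$ are positive. After changing to such a basis, we may assume that $M$ is rational and that both eigenvectors $e$ and $\gamma$ have positive entries.

In the new coordinates, choose rational vectors $u_1,\dots,u_n$ close to $e$ such that $e=\sum_j\lambda_ju_j$ with all $\lambda_j>0$. Choose a rational vector $d$ close to $(\alpha+\frac14)e$, and put

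$$w_j:=d-Mu_j,\qquad v_j:=u_j-2w_j .$$

The vectors $w_j$, $v_j$ and $4w_j+v_i-u_j$ are close to $e/4$, $e/2$ and $e/2$, respectively, so they are positive. After multiplying $d$ and all $u_j$ by a common positive integer, we may assume that all these vectors have even integer entries.

Let $L_1,\dots,L_n$ be the Lagrange polynomials for the nodes $1,\dots,n$. Put $\Omega:=[0,n+1]$ and

$$f(x):=-x^d,\qquad g(x,t):=\sum_{j=1}^nL_j(t)^4\big(x^{u_j}-(t-j)^2x^{v_j}\big).$$

If some coordinate of $x$ is zero, then $\delta(x)=0$. So let $x$ be near $0$ with nonzero coordinates.

The $j$th summand is at most $Cx^{u_j}$, and it is positive only if $|t-j|<x^{w_j}$. For $|t-j|\le x^{w_j}/2$ it is at least $x^{u_j}/2$, while the $i$th summand, $i\ne j$, is at least $-Cx^{4w_j+v_i}=-o(x^{u_j})$. Therefore

$$\frac{P_p(x)}{\delta(x)}\asymp\sum_{j=1}^n|x|^{w_j+pu_j-d}=\sum_{j=1}^n|x|^{(pI-M)u_j}.$$

For $p=\alpha$, we have $\sum_j\lambda_j(\alpha I-M)u_j=0$. A weighted geometric mean of the terms thus equals $1$, and (2) holds. For $p>\alpha$ and $x=\xi(\epsilon)$, the $j$th term is $\epsilon^{(p-\alpha)\langle u_j,\gamma\rangle}$. This tends to $0$, so (2) fails. □

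Theorems 4.1 and 5.1 give the following classification.

**Corollary 5.1.** *The values of $p_{int}$ for subanalytic semi-infinite programs in $n$ variables are exactly the algebraic numbers in $[0,1]$ of degree at most $n$. The same is true for linear programs with polynomial coefficients on semialgebraic index sets, and for polynomial programs indexed by an interval.*

**Remark 5.1.** *The programs in Theorem 5.1 (iii) are nonconvex. We do not know which orders occur for programs that are both linear and indexed by an interval. We also do not know whether the additional variable in Theorem 5.1 (ii) is necessary.*

## 6 The Best Order of the Double Penalty Function for GSIP

Consider the generalized semi-infinite program

$$\text{(GSIP)}\qquad\min\ f(x)\quad\text{s.t.}\quad g(x,t)\le0\ \text{ for all }t\in\Omega\text{ with }v_i(x,t)\le0,\ i=1,\dots,l.$$

Following Polak and Royset [19], the paper [1] associates with it the augmented Lagrangian

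$$\bar g(x,t,\mu,c):=g(x,t)-\frac1{2c}\sum_{i=1}^l\big\{[cv_i(x,t)+\mu_i]_+^2-\mu_i^2\big\},\qquad\mu\in\mathbb R^l,\ c>0,$$

where $c$ is now a variable. The program (SIPg) minimizes $f(x)$ over $(x,\mu,c)$ subject to $\bar g\le0$ on $\Omega$. Its integral-type penalty function

$$G^p_{int}(x,\mu,c):=f(x)+\rho\int_\Omega\bar g_+^p(x,t,\mu,c)\,dt$$

is the double penalty function of [1].

**Corollary 6.1.** *Let $f,g,v_1,\dots,v_l$ be real analytic, let $\Omega=\operatorname{cl}\operatorname{int}\Omega$ be compact and subanalytic, and let $(\hat x,\hat\mu,\hat c)$ be a locally optimal solution of (SIPg). Then the best order of $G^p_{int}$ at this point is algebraic of degree at most $n+l$, and it is attained if it is positive.*

*Proof:* The program (SIPg) is subanalytic at the given point. Let its best order $\hat p$ be positive. By Theorem 4.1 (i), inequality (2) holds for the order $\hat p$ on a neighborhood of the point. This neighborhood contains a point $(\hat x,\hat\mu,c_1)$ with $c_1>\hat c$.

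The function $\bar g$ is nonincreasing in $c$, because

$$\frac1{2c}\{[cv+\mu]_+^2-\mu^2\}=\min_{z\ge v}\Big(\mu z+\frac c2z^2\Big).$$

Fix $c=c_1$. This gives a subanalytic program in the $n+l$ variables $(x,\mu)$, for which $(\hat x,\hat\mu)$ is feasible and the order $\hat p$ is exact.

Conversely, an order that is exact for this program is exact for (SIPg), since the penalty term is at least as large when $c\le c_1$. The two best orders therefore coincide, and Theorem 4.1 (iii) applies. □
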